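# Optimal stability and minimax rates for recovering a body from its harmonic moments

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study the recovery of a homogeneous star-shaped body in $\mathbb R^d$ from its exterior gravitational potential or, equivalently, from its harmonic moments. Uniqueness is Novikov's theorem of 1938. We prove a sharp quantitative form of it in every dimension and every $L^p$ norm, and we determine the minimax rates of estimation. At noise level $\varepsilon$, the optimal error is of order $[\log(1/\varepsilon)]^{-\beta}$ for boundaries of class $C^\beta$, $\beta>1$. For convex bodies it is $[\log(1/\varepsilon)]^{-2}$ in volume and, in the plane, $[\log(1/\varepsilon)\log\log(1/\varepsilon)]^{-1}$ in Hausdorff distance.

*Key words and phrases*: Inverse potential problem, shape from moments, minimax estimation, conditional stability, convex bodies

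*MSC Subject Classification*: 31B20, 35R30, 62G05, 44A60, 52A20

## 1. Introduction

The inverse problem of potential theory asks for a homogeneous body $K\subset\mathbb R^d$ whose Newtonian potential is known far away. It is a moment problem, because the coefficients of the far field are the integrals of the harmonic polynomials over $K$. Novikov (1938) proved that these *harmonic moments* determine $K$ among bodies that are star-shaped about a given point.

Tikhonov (1943) asked what remains of this theorem when the data are inexact, in one of the founding papers on ill-posed problems. Early answers can be found in Kazakova (1963), Lavrent'ev (1967) and Prilepko (1973). The best general estimate known to us concerns smooth star-shaped bodies (see Isakov (1990, 2017)). It says that if two potentials differ by $\varepsilon$, then the boundaries differ by at most $C[\log(1/\varepsilon)]^{-1/C}$, with an unspecified constant $C$. Hohage (1997) studied logarithmic rates under source conditions, which he identified with Sobolev smoothness when the body is a disc. As far as we know, the optimal exponent for the nonlinear problem has not been determined.

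The problem occurs in several settings.

*Examples.*

1. In gravimetry one measures the spherical harmonic coefficients of a field and looks for the body that creates it (see Gerber-Roth, Munnier and Ramdani (2023)).
2. In the plane, the harmonic moments are the complex moments $\int_K z^k$. They are used to reconstruct polygons in tomography (see Milanfar, Verghese, Karl and Willsky (1995)).
3. In convex geometry, Kousholt and Schulte (2021) considered two planar convex bodies with the same moments $\int x_1^ix_2^j$, $i,j\le N$. They proved that the symmetric difference has area $O(1/N)$.

Our starting point is Pham Ngoc (2008), where the mean integrated squared error $[\log(1/\varepsilon)]^{-2r}$ is obtained for a function of Sobolev smoothness $r$ observed through noisy moments. That paper mentions two related nonlinear problems. One is gravimetry, which it describes through a linear approximation. The other is the recovery of a convex set from noisy geometric moments, for which it notes that the logarithmic upper bound of Goldenshluger and Spokoiny (2004) came without a lower bound.

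We treat both questions without linearizing. The main result says that the harmonic moments of degree at most $CN$ determine a boundary as accurately as polynomials of degree $N$ approximate it, with errors in the data amplified by $e^{CN}$. The bodies need not be close to a ball or to each other. The resulting upper bounds match lower bounds. For comparison, the exponents in the upper and lower bounds of Abraham and Nickl (2019) for Calderón's problem, which is also nonlinear and exponentially unstable, do not match.

In particular, the complex moments of degree at most $N$ determine a planar convex body up to area $N^{-2}$ and Hausdorff distance $1/(N\log N)$. Both orders are optimal.

The orthogonal series method does not apply here, since harmonic polynomials span only a small part of $L^2$. We use a different argument in each of two regimes. When the bodies are much closer than $1/N$, we test their difference against the solution of a Dirichlet problem. Otherwise we need a version of Novikov's theorem that holds at every scale, and we derive it from a Liouville theorem.

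Section 2 presents the model, the estimator and the four theorems. They are proved in Section 3. Section 4 concludes, and the Appendix contains two estimates for harmonic functions.

## 2. Statement of the problem

**2.1 The model.** Let $d\ge2$. We write $S$ for the unit sphere, $B_r$ for the closed ball of radius $r$ about $0$, and $\|\cdot\|_p$ for the norm of $L^p(S)$. A body is described by its radial function:
$$K=\{r\theta:\ \theta\in S,\ 0\le r\le\rho_K(\theta)\}.$$
Let $Y_{k,j}$ be real homogeneous harmonic polynomials of degree $k$ that form an orthonormal basis of $L^2(S)$. We observe
$$y_{k,j}=m_{k,j}(K)+\varepsilon\xi_{k,j},\qquad m_{k,j}(K)=\int_KY_{k,j}(x)\,dx,\tag{2.1}$$
where the $\xi_{k,j}$ are independent standard Gaussian variables. We put $\ell=\log(1/\varepsilon)$ and always take $\varepsilon$ small enough.

The potential of $K$ is $U_K=\Gamma*\mathbf 1_K$, where $\Gamma$ is the usual fundamental solution of $\Delta$. Write $|y|_n^2=\sum_{k\le n}\sum_jy_{k,j}^2$. For $K,L\subset B_1$ we measure the difference of the data by
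$$\eta(K,L)=\max_{2\le|z|\le3}|U_K(z)-U_L(z)|\qquad\text{or}\qquad D_n(K,L)=|m(K)-m(L)|_n .$$
For $2\le|z|\le3$, the multipole expansion reads
$$U_K(z)=\sum_{k,j}c_k(|z|)\,m_{k,j}(K)\,Y_{k,j}(z/|z|),\qquad |c_k|\le C2^{-k}.$$
Since $\sum_jY_{k,j}(x)^2\le C(k+1)^{d-2}|x|^{2k}$, it follows that
$$\eta(K,L)\le C\big(D_n(K,L)+(2/3)^n|K\triangle L|\big).\tag{2.2}$$

Fix $0<a<1$, $M\ge1$ and $0<\alpha<1$. Let $\mathcal L$ be the class of bodies whose radial function is $M$-Lipschitz and satisfies $a\le\rho_K\le1$. Let $\mathcal S$ consist of those $K\in\mathcal L$ for which every $y\in\partial K$ admits a unit vector $\nu$ with
$$\nu\cdot(x-y)\le M|x-y|^{1+\alpha}\quad\text{for all }x\in K.\tag{2.3}$$
This condition allows outward corners and edges, and excludes re-entrant ones.

We consider three classes $\mathcal F$, each with a loss $L^p$ and an exponent $s$. Here $R\ge1$ is fixed.

| Class $\mathcal F$ | Definition | $p$ | $s$ |
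|---|---|---|---|
| $\mathcal H^\beta$, $\beta>1$ | $a\le\rho_K\le1$ and $\Vert\rho_K\Vert_{C^\beta}\le R$ | any in $[1,\infty]$ | $\beta$ |
| $\mathcal W^r$, $r\ge1+\alpha$ | $K\in\mathcal S$ and $\sum k^{2r}\langle\rho_K,Y_{k,j}\rangle^2\le R$ | $2$ | $r$ |
| $\mathcal C$ | $K$ convex and $B_a\subset K\subset B_1$ | $1$ | $2$ |

For $\mathcal H^\beta$ and $\mathcal C$ we choose $M$ and $\alpha$ so that the class lies in $\mathcal S$. On $\mathcal L$ we have $\|\rho_K-\rho_L\|_1\asymp|K\triangle L|$. On $\mathcal C$, the Hausdorff distance lies between $a\|\rho_K-\rho_L\|_\infty$ and $\|\rho_K-\rho_L\|_\infty$.

We study the modulus of stability and the minimax risk:
$$\omega_p(\mathcal F,\varepsilon)=\sup\{\|\rho_K-\rho_L\|_p:\ K,L\in\mathcal F,\ \eta(K,L)\le\varepsilon\},$$
$$\mathcal R_p(\mathcal F,\varepsilon)=\inf_{\hat\rho}\ \sup_{K\in\mathcal F}\ \big(\mathbb E_K\|\hat\rho-\rho_K\|_p^2\big)^{1/2}.$$

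Let $\Pi_N$ be the space of polynomials of degree at most $N$ on $S$, and let $E_N(g)_p$ be the $L^p$ distance from $g$ to $\Pi_N$. We use three classical facts, valid for $1\le p\le\infty$ (see Dai and Xu (2013)).

- (A1) There are self-adjoint operators $V_N$ with range in $\Pi_{2N}$ that fix every element of $\Pi_N$ and satisfy $\|V_Ng\|_p\le C\|g\|_p$.
- (A2) For $g\in\Pi_N$ we have $\|\nabla g\|_p\le CN\|g\|_p$.
- (A3) We have $E_N(g)_\infty\le CN^{-\beta}\|g\|_{C^\beta}$ and $E_N(g)_p\le CN^{-2}\|\Delta_Sg\|_p$.

**2.2 The estimation procedure.** The procedure rests on the following inequality, which is our main result.

**Theorem 1.** *There is an integer $C_*=C_*(d,a,M,\alpha)$ such that, for all $K\in\mathcal S$, $L\in\mathcal L$, $1\le p\le\infty$ and $N\ge1$,*
$$\|\rho_K-\rho_L\|_p\le C_*\,E_N(\rho_K-\rho_L)_p+e^{C_*N}\min\{\eta(K,L),\ D_{C_*N}(K,L)\}.$$

Put $N=\lfloor\ell/(2C_*)\rfloor$ and $n=C_*N$. The estimator $\hat K$ is a measurable minimizer of
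$$L\longmapsto E_N(\rho_L)_p+\varepsilon^{-1/2}\,|y-m(L)|_n$$
over the compact class $\mathcal L$. It uses no information on the smoothness of $K$ beyond $K\in\mathcal S$. The next theorem gives the upper bounds.

**Theorem 2.** *For every $K\in\mathcal S$,*
$$\big(\mathbb E_K\|\rho_{\hat K}-\rho_K\|_p^2\big)^{1/2}\le C\,E_N(\rho_K)_p+C\varepsilon^{1/4}.$$
*For each line of the table, $\mathcal R_p(\mathcal F,\varepsilon)$ and $\omega_p(\mathcal F,\varepsilon)$ are at most $C\ell^{-s}$.*

These bounds cannot be improved.

**Theorem 3.** *For each line of the table, $\mathcal R_p(\mathcal F,\varepsilon)$ and $\omega_p(\mathcal F,\varepsilon)$ are at least $c\,\ell^{-s}$. The bound on the risk remains true if all geometric moments $\int_Kx^\gamma dx$, $\gamma\in\mathbb N^d$, are also observed with independent Gaussian noise of level $\varepsilon$.*

For the Hausdorff distance between convex bodies, Theorem 1 gives the rate $1/\ell$. The exponent is correct, but in the plane there is a further logarithmic gain.

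**Theorem 4.** *Both $\mathcal R_\infty(\mathcal C,\varepsilon)$ and $\omega_\infty(\mathcal C,\varepsilon)$ lie between $c/(\ell\log\ell)$ and $C/\ell$. If $d=2$, both are of exact order $1/(\ell\log\ell)$.*

*Remarks.*

1. For analytic boundaries, with $E_N(\rho_K)_p\le Re^{-\sigma N}$, Theorems 1 and 2 give Hölder stability and a polynomial rate of estimation.
2. The coefficients of $Y_{k,j}$ are bounded by $C^{k+1}$. Hence the proof of Theorem 2 also applies, with $N$ a smaller multiple of $\ell$, when only the geometric moments are observed. The minimax rate in volume for $\mathcal C$ from noisy geometric moments is therefore $\ell^{-2}$, and the harmonic moments suffice to attain it.
3. By the three-ball inequality, the orders of $\omega_p$ are unchanged if the potential is measured only on a fixed small ball outside $B_1$.

## 3. Proofs

The positive constants $c,C$ depend only on $d$ and on the parameters of the classes.

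**3.1 Proof of Theorem 1.** For distinct $K,L\in\mathcal L$ we write
$$w=\rho_K-\rho_L,\qquad\delta=\|w\|_\infty,\qquad f=\mathbf 1_K-\mathbf 1_L,\qquad U=\Gamma*f,\qquad K_\tau=(1+\tau)K.$$
The gauge $|x|/\rho_K(x/|x|)$ is Lipschitz on $\mathbb R^d$. Hence a point of $\partial K_\tau$ is at distance $\asymp|\tau-\tau'|$ from $\partial K_{\tau'}$. We call $\tau$ *admissible* if $2\delta/a\le\tau\le4/a$. In that case $K\cup L\subset K_{\tau/2}$.

The symmetric operators
$$P_\tau g(\theta)=\int_S\frac{\tau\,g(\theta')}{(\tau+|\theta-\theta'|)^d}\,d\theta'$$
are bounded on every $L^p(S)$, uniformly in $\tau$ and $p$. If $\tau$ is admissible and $z\in\partial K_\tau$ has direction $\theta$, polar coordinates give
$$I(z):=\int\frac{|f(y)|}{|z-y|^d}\,dy\le\frac C\tau\,P_\tau|w|(\theta)\le\frac{C\delta}\tau.\tag{3.1}$$

We begin with the Liouville theorem. The idea of differentiating in a direction transversal to both boundaries comes from Novikov's argument.

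**Lemma 1.** *Let $g,h$ be Lipschitz functions on $\mathbb R^{d-1}$ with $g-h$ bounded. Suppose that a bounded function $u$ on $\mathbb R^d$ satisfies*
$$\Delta u=\mathbf 1_{\{x_d<g(x')\}}-\mathbf 1_{\{x_d<h(x')\}}$$
*and vanishes above the graph of $g\vee h$. Then $g=h$.*

**Proof.** By interior estimates $u$ is of class $C^1$, and $v=\partial_du$ satisfies
$$|v(x)|\le C\,(1+|x_d-g(x')|)^{-1}.\tag{3.2}$$
For a function $k$, let $\mu_k$ be the image of Lebesgue measure on $\{g\ne h\}$ under the map $x'\mapsto(x',k(x'))$. Then $\Delta v=\mu_h-\mu_g$, and so $|\Delta v|=\mu_{g\vee h}+\mu_{g\wedge h}$.

We use Kato's inequality for measures (see Brezis and Ponce (2004)). It is elementary here because $v$ is continuous. Mollification gives $\Delta\Phi(v)\ge\Phi'(v)\Delta v$ for every smooth convex $\Phi$. Take $\Phi(t)=((t\pm j^{-1})^2+j^{-4})^{1/2}$ and let $j\to\infty$. For both choices of sign we obtain
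$$\Delta|v|\ge(\operatorname{sgn}v\pm\mathbf 1_{\{v=0\}})\,\Delta v.$$
Since $v=0$ on the graph of $g\vee h$, this implies
$$\Delta|v|\ \ge\ (\mathbf 1_{\{v=0\}}-\mathbf 1_{\{v\ne0\}})\,|\Delta v|\ \ge\ \mu_{g\vee h}-\mu_{g\wedge h}=-\partial_d\mathbf 1_E,$$
where $E$ is the region between the two graphs.

Now consider the total variation of $u$ along vertical rays,
$$Z(x)=\int_0^\infty|v(x+te_d)|\,dt .$$
Locally in $x$, only a bounded range of $t$ contributes. So $Z$ is continuous, and integrating the last inequality gives $\Delta Z\ge\mathbf 1_E$.

Thus $Z$ is nonnegative and subharmonic. By (3.2), $Z(x)\le C\log(2+|x|)$. Moreover $Z$ vanishes on a cone, hence on a fixed proportion of every large sphere about $0$. The Poisson formula in $B_{2r}$ then gives
$$\max_{B_r}Z\le(1-c)\max_{B_{2r}}Z$$
for all large $r$. Iterating and using the logarithmic growth, we find $Z=0$. Hence $E$ has measure zero. ∎

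**Lemma 2.** *Let $\tau$ be admissible. Let $H$ be continuous on $K_\tau$ and harmonic in its interior. If $|U|\le H$ on $\partial K_\tau$, then $|U|\le H+C\tau^2$ on $K_\tau$.*

**Proof.** Extend $v=(|U|-H)_+$ by zero outside $K_\tau$. This function is continuous, is subharmonic off $\operatorname{supp}f$, and satisfies $\Delta v\ge-1$. It therefore attains its maximum at some $x\in\operatorname{supp}f$. A fixed proportion of the ball $B(x,C\tau)$ lies outside $K_\tau$. The mean value inequality gives $v(x)\le(1-c)v(x)+C\tau^2$. ∎

The next lemma is Novikov's theorem at the scale $\delta$.

**Lemma 3.** *For distinct $K,L\in\mathcal L$, there are an admissible $\tau$ and a point $z\in\partial K_\tau$ with $|U(z)|\ge c\delta^2$.*

**Proof.** Otherwise there is a sequence of pairs $K,L$ along which $|U|=o(\delta^2)$ on $K_{4/a}\setminus K_{2\delta/a}$. We omit the index and pass to subsequences freely.

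Suppose that $\delta$ does not tend to $0$. The limit is then a pair of distinct bodies of $\mathcal L$ whose potentials agree on an open shell, hence everywhere outside their union. This contradicts Novikov's theorem. So $\delta\to0$.

Lemma 2, with $H$ constant, gives $|U|\le C\delta^2$ on $K_{4/a}$. Rotate so that $|w(e_d)|=\delta$, and put $z_0=\rho_K(e_d)e_d$. Let $\theta(x')$ be the direction of $z_0+\delta(x',0)$. The functions
$$\delta^{-1}\big(\rho_K(\theta(x'))-|z_0|\big),\qquad \delta^{-1}\big(\rho_L(\theta(x'))-|z_0|\big)$$
are uniformly Lipschitz. They converge locally uniformly to functions $g,h$ with $|g-h|\le1$ and $g(0)\ne h(0)$. The sets $(K-z_0)/\delta$ and $(L-z_0)/\delta$ converge locally to the subgraphs of $g$ and $h$.

The functions $\delta^{-2}U(z_0+\delta x)$ and their Laplacians are uniformly bounded on balls that exhaust $\mathbb R^d$. They therefore converge locally uniformly to a bounded solution $u$ of the equation in Lemma 1. This solution vanishes on $\{x_d>g+2/a\}$, and by analyticity it vanishes above the graph of $g\vee h$. Lemma 1 gives $g=h$, a contradiction. ∎

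We now transfer the smallness of $U$ from the far field to the boundary. Complex continuation combined with the two-constants theorem is a classical tool in conditional stability (see Isakov (2017)). We need it in a localized form with no logarithmic loss.

**Lemma 4.** *Let $K\in\mathcal S$, let $\tau$ be admissible, and let $z\in\partial K_\tau$. For every $n\ge\max(1,1/\tau)$,*
$$|U(z)|\le Cn^{-2}I(z)+e^{Cn}\eta(K,L).$$

**Proof.** Condition (2.3) also holds for $K_\tau$. Let $\nu$ be the corresponding vector at $z$, and put
$$G=\{t\in\mathbb C:\ \operatorname{Re}t>M|t|^{1+\alpha}\}.$$
This is a fixed bounded convex domain of class $C^{1,\alpha}$. It is symmetric about the real axis, which it meets in an interval $(0,2t_0)$.

For $y\in K\cup L$, let $\zeta\in\mathbb C$ have real part $\nu\cdot(y-z)$ and modulus $|y-z|$. For real $t$ we have
$$|z+t\nu-y|^2=(t-\zeta)(t-\bar\zeta).$$
The ball $B(y,c\tau)$ lies in $K_\tau$. Apply (2.3) to its section by a plane containing $y$ and the line $z+\mathbb R\nu$. This shows that $\zeta$ and $\bar\zeta$ are at distance at least $c\tau$ from $G$. Consequently, for $t\in G$,
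$$|y-z|\le|t-\zeta|+|t|\le C|t-\zeta|\,(1+|t|/\tau),$$
and the same holds with $\bar\zeta$. It follows that $F(t)=\frac{d^2}{dt^2}U(z+t\nu)$ extends holomorphically to $G$, with
$$|F(t)|\le C\,I(z)\,|1+t/\tau|^d .\tag{3.3}$$

Let $m=C_1n$, where $C_1$ is chosen below. We always have $|U(z)|+\int|f|\le CI(z)$. So the lemma is immediate if $I(z)\le e^m\eta$, and we may assume that $\eta<e^{-m}I(z)$.

The point $z_1=z+t_0\nu$ is at distance at least $c$ from $K\cup L$. So is the radial segment that joins it to the sphere of radius $5/2$. Near this segment $|U|\le CI(z)$. We apply the three-ball inequality
$$\sup_{B(x,2r)}|U|\le C\Big(\sup_{B(x,r)}|U|\Big)^{c}\Big(\sup_{B(x,4r)}|U|\Big)^{1-c}$$
a bounded number of times along the segment. It gives $|U|\le CI(z)e^{-cm}$ on a ball of fixed radius about $z_1$. By the Cauchy estimates for harmonic functions, $|F|\le CI(z)e^{-cm}$ on a fixed disc about $t_0$.

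By Hopf's lemma in a $C^{1,\alpha}$ domain, the harmonic measure of this disc in $G$ is at least $ct$ at $t\in(0,t_0]$. Apply the two-constants theorem to $F(t)(1+t/\tau)^{-d}$, using (3.3). If $C_1$ is large enough, we obtain
$$|F(t)|\le CI(z)\,(1+nt)^de^{-nt},\qquad 0<t\le t_0.$$
Taylor's formula
$$U(z)=U(z_1)-t_0\,\partial_\nu U(z_1)+\int_0^{t_0}tF(t)\,dt$$
now gives $|U(z)|\le Cn^{-2}I(z)$. ∎

Lemmas 3 and 4 and inequality (3.1) give $c\delta^2\le Cn^{-2}+e^{Cn}\eta$ for all $n\ge1/\delta$. Taking for $n$ a large multiple of $1/\delta$, we get
$$\eta(K,L)\ge e^{-C/\delta}\qquad(K\in\mathcal S,\ L\in\mathcal L).\tag{3.4}$$

We can now prove the theorem. Let $\kappa\in(0,1)$ be a small constant, to be fixed later, and put $\tau=\kappa/N$. We claim that
$$\|w\|_p\le CE_N(w)_p+e^{C_\kappa N}\eta.\tag{3.5}$$
If $\delta>a\tau/2$, this follows from (3.4), because $\|w\|_p\le C$. So suppose that $\delta\le a\tau/2$. Then every number in $[\tau,2\tau]$ is admissible.

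*The test function.* Let $q$ be the exponent conjugate to $p$. Choose $g$ with $\|g\|_q\le1$ and $\int_Sgw\ge\frac12\|w\|_p$, and put $\varphi=V_Ng$. By (A1),
$$\int_Sw\varphi\ge\tfrac12\|w\|_p-CE_N(w)_p.\tag{3.6}$$
We have $\int_{\rho_L}^{\rho_K}r^{d-1}dr=Jw$, where $J=\frac1d\sum_{i=0}^{d-1}\rho_K^i\rho_L^{d-1-i}$ is Lipschitz and bounded below. Put $\psi=\varphi/J$. By (A1) and (A2), $\|\psi\|_q\le C$ and $\|\nabla\psi\|_q\le CN$.

Let $H$ be harmonic in $K_{3\tau}$ with boundary values $\psi(x/|x|)$. Let $x$ be a point of direction $\theta$ in $K_{2\tau}\setminus K_{-\tau/2}$. Its distance to $\partial K_{3\tau}$ is of order $\tau$. Lemma 5 of the Appendix and the interior gradient estimate give
$$|H(x)|+\tau|\nabla H(x)|\le CP_\tau|\psi|(\theta),\qquad |H(x)-\psi(\theta)|\le CQ(\theta),\tag{3.7}$$
where
$$Q(\theta)=\int_S\frac{\tau\,|\psi(\theta')-\psi(\theta)|}{(\tau+|\theta-\theta'|)^d}\,d\theta'.$$

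Average $|\psi(\theta')-\psi(\theta)|$ over the points $\theta'$ at geodesic distance $t$ from $\theta$. Since the geodesic flow preserves measure, this average has $L^q$ norm at most
$$\min(2\|\psi\|_q,\ t\|\nabla\psi\|_q)\le C(Nt)^{1/2}.$$
Therefore
$$\|Q\|_q\le C\int_0^\infty\frac{\tau\,t^{d-2}(Nt)^{1/2}}{(\tau+t)^d}\,dt\le C\kappa^{1/2}.$$
Polar coordinates and Hölder's inequality now give
$$\Big|\int fH-\int_Sw\varphi\Big|\le C\kappa^{1/2}\|w\|_p.\tag{3.8}$$

*The use of the data.* Let $\chi$ be a smooth function, equal to $1$ on $K_\tau$ and supported in $K_{2\tau}$, with $|\nabla^i\chi|\le C\tau^{-i}$ for $i\le2$. Then
$$\int fH=\int U\,\Delta(\chi H).$$
The last integrand is supported in $K_{2\tau}\setminus K_\tau$, a shell of thickness at most $\tau$. There, (3.7) gives $|\Delta(\chi H)|\le C\tau^{-2}P_\tau|\psi|$. Lemma 4 with $n=1/(\kappa\tau)$, together with (3.1), gives
$$|U|\le C\kappa^2\tau\,P_\tau|w|+e^{Cn}\eta$$
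on the same shell. Hence
$$\Big|\int fH\Big|\le C\kappa^2\|w\|_p+C\tau^{-1}e^{CN/\kappa^2}\eta.\tag{3.9}$$

The constants $C$ in (3.6)–(3.9) do not depend on $\kappa$. Fixing $\kappa$ small enough proves (3.5).

Finally, insert (2.2) in (3.5), with $n$ a large multiple of $N$. Since $|K\triangle L|\le C\|w\|_p$, the term containing $(2/3)^n$ is absorbed by the left side. This gives the bound in terms of $D_{C_*N}$. ∎

**3.2 Proof of Theorem 2.** By the definition of $\hat K$,
$$E_N(\rho_{\hat K})_p+\varepsilon^{-1/2}|y-m(\hat K)|_n\le E_N(\rho_K)_p+\varepsilon^{1/2}|\xi|_n .$$
We also have $e^{C_*N}\le\varepsilon^{-1/2}$ and $D_n(K,\hat K)\le|y-m(\hat K)|_n+\varepsilon|\xi|_n$. Theorem 1 therefore gives
$$\|\rho_{\hat K}-\rho_K\|_p\le CE_N(\rho_K)_p+C\varepsilon^{1/2}|\xi|_n.$$
Since $\mathbb E|\xi|_n^2\le Cn^{d-1}$, the first assertion follows.

Theorem 1 also gives $\omega_p(\mathcal F,\varepsilon)\le C\sup_{K\in\mathcal F}E_N(\rho_K)_p+\varepsilon^{1/2}$. It remains to check that $E_N(\rho_K)_p\le CN^{-s}$ on each class. For $\mathcal H^\beta$ this is (A3), and for $\mathcal W^r$ it follows from Parseval's identity.

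For $K\in\mathcal C$ we may assume, by approximation, that $q=1/\rho_K$ is smooth. Convexity of the gauge means that $\nabla_S^2q+q\,\mathrm{Id}\ge0$. Hence $\Delta_Sq\ge-C$. Since $\int_S\Delta_Sq=0$, we get $\|\Delta_Sq\|_1\le C$. The gradient of $q$ is bounded, so $\|\Delta_S\rho_K\|_1\le C$ as well, and (A3) applies. ∎

**3.3 Proof of Theorem 3.** We use two hypotheses. Suppose that $K,L\in\mathcal F$ lie in a fixed ball $B_b$ with $b<1$, and that their observed moments of degree less than $N$ coincide. Moments of degree $k$ are $O(k^db^k)$, and there are $O(k^{d-1})$ of them. So both $\eta(K,L)$ and the Euclidean distance between the two sequences of observed moments are at most $Ce^{-cN}$.

Choose $N=\lceil C'\ell\rceil$ so that this bound is at most $\varepsilon$. The Kullback–Leibler divergence between the two laws is then at most $1/2$. By Pinsker's inequality, so is their total variation distance. Le Cam's two-point bound (see Tsybakov (2009), Chapter 2) yields
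$$\min\{\mathcal R_p(\mathcal F,\varepsilon),\ \omega_p(\mathcal F,\varepsilon)\}\ge\tfrac14\|\rho_K-\rho_L\|_p.\tag{3.10}$$

To find such a pair, we use the familiar symmetry by which a regular polygon and its rotations share their first moments. Write $\theta_1+i\theta_2=\sigma e^{i\phi}$. Fix $r_0\in(a,1)$ and a smooth function $\chi$ that vanishes near $0$ and has $\chi(1)=1$. Define bodies $K^\pm$ by
$$\rho_\pm(\theta)=r_0\pm c_0N^{-s}\chi(\sigma)\cos N\phi .$$

Let $O_t$ be the rotation by the angle $t$ in the first two coordinates. If $P$ is any polynomial of degree less than $N$, then $t\mapsto\int_{O_tK^+}P$ is a trigonometric polynomial of degree less than $N$. It has period $2\pi/N$, so it is constant. As $K^-=O_{\pi/N}K^+$, the two bodies have the same geometric moments of degree less than $N$.

The $C^s$ norm and the Sobolev norm of order $s$ of $\rho_\pm-r_0$ are at most $Cc_0$. For small $c_0$ this gives $K^\pm\in\mathcal H^\beta$ when $s=\beta$, and $K^\pm\in\mathcal C$ when $s=2$. When $s=r\ge1+\alpha$, the gauge of $K^\pm$ is the sum of the convex function $|x|/r_0$ and a homogeneous function of norm $O(c_0)$ in $C^{1,\alpha}(S)$. Taylor's formula then gives (2.3), so $K^\pm\in\mathcal W^r$.

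Finally, $\|\rho_+-\rho_-\|_p\ge cN^{-s}$, and (3.10) concludes the proof. ∎

**3.4 Proof of Theorem 4.** Inequality (3.4) gives $\omega_\infty(\mathcal C,\varepsilon)\le C/\ell$.

Upper bounds on the modulus pass to the risk as follows. Let $\tilde K$ minimize $|y-m(L)|_{\lceil\ell\rceil}$ over $L\in\mathcal C$. By (2.2) and Markov's inequality, $\eta(K,\tilde K)\le\varepsilon^{1/3}$ outside an event of probability $O(\varepsilon)$. Hence
$$\mathcal R_\infty(\mathcal C,\varepsilon)\le\omega_\infty(\mathcal C,\varepsilon^{1/3})+C\varepsilon^{1/2}.$$

It remains to prove the planar bound on the modulus and the lower bound. Both rest on a fact known from complex approximation (see Dzyadyk and Shevchuk (2008)). At a corner where the boundary turns by the angle $\vartheta$, polynomials of degree $N$ resolve the scale $N^{-1-\vartheta/\pi}$. This is much finer than $1/N$ as soon as $\vartheta\gg1/\log N$.

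*The upper bound in the plane.* Suppose that the bound fails. Then there is a sequence of pairs $K,L\in\mathcal C$ with
$$\eta(K,L)\le e^{-n},\qquad n\to\infty,\qquad\delta\,n\log n\to\infty.$$
By (3.4), $\delta\to0$.

Let $h\asymp\delta$ be the Hausdorff distance between $K$ and $L$. After exchanging the bodies if necessary, there are a point $z_0\in\partial K$ and orthonormal coordinates $(x_1,x_2)$ centred at $z_0$ such that
$$K\subset\{x_2\le0\},\qquad L\subset\{x_2\le-h\}.$$
The balls $B_r$ and the dilates $K_\tau$ still refer to the original origin. Let $r\ge h$ be the diameter of the cap $T=K\cap\{x_2\ge-h\}$. By convexity,
$$K\subset\{x_2\le h-h|x_1|/r\}.\tag{3.11}$$

We first bound $U$ from below. The cap contains a disc of radius $ah/2$, so its area is at least $chr$. The length of a horizontal chord of $K$ is a concave function of its depth. Hence no horizontal chord of $T$ is more than twice as long as its base, and the base has length at least $cr$.

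The triangle spanned by this base and the centre of $B_a$ lies in $K$. It contains the lower half of a disc $B(z_*,cr)$, where $z_*$ is the midpoint of the base. Thus $f\ge0$ on this disc. Also $f=1$ almost everywhere on $T\cap B(z_*,cr/2)$, a set of area at least $c'hr$. Testing $\Delta U=f$ against a cut-off function gives
$$\sup_{B(z_*,cr)}|U|\ge c\,\delta r.\tag{3.12}$$

We next bound $U$ from above. The complex derivative $F=\partial_z^2U$ is holomorphic off $K\cup L$ and vanishes at infinity. Its modulus is comparable to $|\nabla^2U|$. Outside $B_{5/2}$ it is at most $Ce^{-n}$.

Let $4\delta/a\le t\le3/a$, and let $G$ be the Green function of the exterior of $K_{t/2}$ with pole at infinity. By (3.1), $|F|\le C\delta/t$ on $\partial K_{t/2}$. On $\partial B_{10/a}$ we have $G\asymp1$ and $|F|\le e^{-n/2}\delta/t$. The maximum principle for $\log|F|$ gives
$$|F(z)|\le C\,(\delta/t)\,e^{-cnG(z)},\qquad z\in\partial K_t.\tag{3.13}$$

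Put $D=D(z)=r+|z-z_0|$, so that $t\le CD$. By (3.11), $K_{t/2}$ lies in the wedge $\{x_2\le Ct-h|x_1|/r\}$. The positive harmonic function outside this wedge that vanishes on its boundary is homogeneous of degree $1-\lambda$, where $ch/r\le\lambda\le1/3$. Comparison with it in $B_{10/a}$ gives $G\ge cD^{1-\lambda}$ at the point $(0,C'D)$, for a large constant $C'$. (If that point is outside $B_{10/a}$, the bound is trivial.)

Consider the disc of radius $C'D$ that touches $K_{t/2}$ from outside at the point nearest to $z$. Its centre can be joined to $(0,C'D)$ by a curve of length $O(D)$ that stays at distance at least $cD$ from $K_{t/2}$. Harnack's inequality, first along this curve and then in the disc, gives $G(z)\ge ctD^{-\lambda}$. Therefore
$$nG(z)\ge c\,\Lambda\,(t/r)\,(D/r)^{-1/2},\qquad\Lambda:=nr^{1-\lambda}.$$

We have $\Lambda\to\infty$. Indeed, $\Lambda\ge n^{1/2}$ if $r\ge n^{-1/2}$, and otherwise
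$$\Lambda\ge nr\lambda\log(1/r)\ge c\,hn\log n.$$

Now integrate (3.13) twice along the outward ray from a point $z\in B_2\setminus K_{4\delta/a}$ to $\partial B_{5/2}$. This yields
$$|U(z)|\le Ce^{-n}+C\delta r\int_0^\infty e^{-c\Lambda u(D/r+u)^{-1/2}}du\le C\Lambda^{-1}\delta r\,(D/r)^{1/2}.\tag{3.14}$$
On $K_{4\delta/a}$ the function $\operatorname{Re}\sqrt{C+i(x_1+ix_2)/r}$ is harmonic and comparable to $(D/r)^{1/2}$. By Lemma 2, the bound (3.14) holds on all of $B_2$ once $C\delta^2$ is added to its right side.

Comparing with (3.12), we find $r\le C\delta$. But then the functions $\delta^{-2}U(z_0+\delta x)$ are bounded by $C+o(1)(1+|x|)^{1/2}$, and they tend to zero outside the rescaled set $K_{4\delta/a}$. In the direction of $z_0$ we have $|w|\ge h\ge a\delta$. Passing to the limit exactly as in the proof of Lemma 3, we contradict Lemma 1.

*The lower bound, for $d\ge2$.* By (3.10) it suffices to find, for large $N$, two bodies of $\mathcal C$ in a fixed ball $B_b$, $b<1$, that have the same harmonic moments up to degree $N$ and are at distance at least $c/(N\log N)$.

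Fix $\theta_0\in S$ and $r_0\in(a,1)$. Put
$$\vartheta=\frac1{\log N},\qquad A(\theta)=\frac1{1+N^2|\theta-\theta_0|^2},\qquad q_0(\theta)=\frac1{r_0}+\frac\vartheta N\int_0^{N|\theta-\theta_0|}\arctan u\,du .$$
Viewed as a function on $\mathbb R^d$, $q_0$ has gradient $O(\vartheta)$ and Hessian at least $\vartheta NA\,\mathrm{Id}$. Hence, for large $N$,
$$\nabla_S^2q_0+q_0\,\mathrm{Id}\ge\vartheta NA\,\mathrm{Id}.$$

Let $\tau=\kappa/N$ with $\kappa\le1$. Complete $\theta_0$ to a maximal $\tau$-separated set $\theta_0,\dots,\theta_J$ in $S$. Let $\psi_i=\psi(|\theta-\theta_i|/\tau)$, where $\psi\ge0$ is smooth, even and supported in $(-\frac12,\frac12)$, with $\psi(0)=1$. For $t\in[-1,1]^{J+1}$ put
$$q_t=q_0+c_1\vartheta N\tau^2\sum_{i=0}^Jt_i\,A(\theta_i)\,\psi_i .$$
If $c_1$ is small, then $\nabla_S^2q_t+q_t\,\mathrm{Id}\ge0$. So $\rho_t=1/q_t$ defines a convex body $K^t$. Both $\rho_t-r_0$ and $\nabla\rho_t$ are $O(\vartheta)$, uniformly in $\kappa$ and $t$.

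Let $h$ be a harmonic polynomial of degree at most $N$, and put $g(\theta)=h(\rho_t(\theta)\theta)\,\rho_t(\theta)^{d+1}$. Then
$$\frac\partial{\partial t_i}\int_{K^t}h=-c_1\vartheta N\tau^2\,\lambda_i(h),\qquad\lambda_i(h):=A(\theta_i)\int_Sg\psi_i .$$
Lemma 6 of the Appendix gives $|\nabla g|\le CN\,P_{1/N}|g|$. The caps of radius $3\tau$ about $\theta_1,\dots,\theta_J$ cover $S$ with bounded overlap. Comparing $g$ on each of these caps with its average against $\psi_i$, we obtain
$$\int_SA|g|\le C\sum_{i\ge1}|\lambda_i(h)|+C\kappa\int_S|g|\,P_{1/N}A .$$

We have $P_{1/N}A\le CA$. To see this, put $X=1+N|\theta-\theta_0|$. On the region $|\theta'-\theta_0|\ge\frac12|\theta-\theta_0|$ we have $A(\theta')\le4A(\theta)$. On the complementary region, the kernel is at most $CN^{d-1}X^{-d}$ and the integral of $A$ is at most $CN^{1-d}X^{d-2}$.

Fixing $\kappa$ small enough, we therefore get
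$$|\lambda_0(h)|\le C\int_SA|g|\le B\sum_{i\ge1}|\lambda_i(h)|,$$
with $B\ge1$ independent of $N$, $t$ and $h$.

This inequality has two consequences. First, the $\lambda_i$ have no common zero other than $h=0$. So the map $t\mapsto(m_{k,j}(K^t))_{k\le N}$ is a submersion. Second, by the Hahn–Banach theorem, $\lambda_0=-\sum_{i\ge1}b_i\lambda_i$ for some numbers $|b_i|\le B$. Thus through every interior point $t$ passes a curve with tangent $(1,b_1,\dots,b_J)$ along which these moments are constant.

Consider the compact set of those $t$ for which $K^t$ and $K^0$ have the same harmonic moments up to degree $N$ and
$$0\le t_0\le\frac1{4B},\qquad |t_i|\le2Bt_0\quad(i\ge1).$$
It contains $0$. At any of its points with $t_0<1/(4B)$, the curve above stays in the set for a short time and increases $t_0$. So the set contains a point with $t_0=1/(4B)$. At that point,
$$|\rho_t(\theta_0)-\rho_0(\theta_0)|\ge c\,\vartheta N\tau^2\ge\frac c{N\log N}.\qquad∎$$

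## 4. Conclusion

For star-shaped bodies without re-entrant corners, the nonlinear inverse potential problem has the same rates as the linear moment problem. Data of accuracy $\varepsilon$ resolve the boundary up to degree $\log(1/\varepsilon)$. For the three classes and losses of the table, observing the non-harmonic moments does not improve the order of the risk.

Some questions are left open. For convex bodies in dimension $d\ge3$, our bounds in Hausdorff distance differ by a factor $\log\log(1/\varepsilon)$. Lemma 3 holds for all Lipschitz star-shaped bodies, but we have not determined the rates when re-entrant corners are allowed. Finally, the constant in Lemma 3 comes from compactness, so $C_*$ is not explicit, and we make no claim about the cost of computing $\hat K$.

## 5. Appendix

The first lemma adapts to condition (2.3) an argument given by Grüter and Widman (1982) under an exterior ball condition.

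**Lemma 5.** *Let $K\in\mathcal S$, let $x$ be an interior point of $K$, and put $d_x=\operatorname{dist}(x,\partial K)$. The harmonic measure seen from $x$ has density at most $Cd_x|x-y|^{-d}$ at $y\in\partial K$, with respect to surface measure. The same holds for the dilates of $K$.*

**Proof.** Let $b$ be harmonic in $\{|x|<1,\ x_d<\frac12|x|^{1+\alpha}\}$ with boundary values $(2|x|-1)_+$. The boundary of this domain is $C^{1,\alpha}$ near $0$. Hence $b$ is $C^{1,\alpha}$ up to the boundary there (Gilbarg and Trudinger (2001), Corollary 8.36), and $b(x)\le C|x|$.

By (2.3), rescaled copies of $b$ are barriers at every $y\in\partial K$, at all scales below $(2M)^{-1/\alpha}$. Let $r\le2$, and let $u$ be harmonic in the interior of $K\cap B(y,r)$, with $0\le u\le1$ and $u=0$ on $\partial K$. The maximum principle gives
$$u(x)\le C|x-y|/r.\tag{5.1}$$

Let $g$ be the Green function of $K$. Consider pairs $x,y$ for which $d_x$ and $d_y$ are at most a fixed multiple of $|x-y|$. For these, $g(x,y)\le C|x-y|^{2-d}$. When $d\ge3$ this follows from $g\le|\Gamma|$. When $d=2$ it follows from Koebe's distortion theorem, since $K$ is simply connected.

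If $d_x\le|x-y|/8$, apply (5.1) to $g(\cdot,y)$ in the ball of radius $|x-y|/4$ about the boundary point nearest to $x$. This gains a factor $Cd_x/|x-y|$. If $d_x>|x-y|/8$, the same factor can be inserted at no cost. Repeating the argument in the second variable gives
$$g(x,y)\le Cd_xd_y\,|x-y|^{-d}.$$

Finally, let $y\in\partial K$ and let $r$ be small. Let $\chi$ be a cut-off function equal to $1$ on $B(y,r)$ and supported in $B(y,2r)$. The harmonic measure of $B(y,r)$ is at most
$$\int_Kg(x,\cdot)\,|\Delta\chi|\le Cr^{d-1}d_x\,|x-y|^{-d}.$$
This proves the bound, which is invariant under dilations. ∎

The second lemma is a local inequality of Bernstein type.

**Lemma 6.** *Let $K\in\mathcal C$ satisfy $\operatorname{Lip}\rho_K\le C_0/\log N$, with $N$ large. Let $h$ be a harmonic polynomial of degree at most $N$, and put $\tilde h(\theta)=h(\rho_K(\theta)\theta)$. Then, at $y=\rho_K(\theta)\theta$,*
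$$|h(y)|+N^{-1}|\nabla h(y)|\le C\,P_{1/N}|\tilde h|(\theta),$$
*where $C$ depends only on $d$, $a$ and $C_0$.*

**Proof.** Put $Q=P_{1/N}|\tilde h|(\theta)$. By the gradient estimate, it suffices to bound $|h|$ by $CQ$ on $B(y,1/N)$. The quantity $Q$ changes by a bounded factor when $\theta$ moves by $O(1/N)$. So it is enough to prove that the polynomial $F(u)=h((1-u)y)$ satisfies $|F(u)|\le CQ$ for real $u=O(1/N)$. After a dilation we may assume that $|y|=1$.

Let $r\theta'$ be a boundary point at angle $\phi$ from $y$. Then $|r-1|\le C\phi/\log N$, so
$$|r\theta'-y/2|^2=(r-\tfrac12)^2+r(1-\cos\phi)\ge\tfrac14-C/\log^2N.$$
Hence $K$ contains $B(y/2,(1-\mu^2)/2)$, where $\mu=C'/\log N$. By convexity it contains the balls $B((1-s)y,(1-\mu^2)s)$ for $0\le s\le\frac12$. Put
$$\Sigma=\bigcup_{0\le s\le1/4}\{u\in\mathbb C:\ |u-s|\le(1-\mu^2)s\}.$$

Every $u\in\Sigma$ satisfies $|u-s|\le(1-\mu^2)s+1/N$ for some $s\le\min(\frac14,N|u|^2)$. Indeed, suppose that the original value of $s$ exceeds $s_1=N|u|^2$. Then $\operatorname{Re}u\ge\mu^2s_1$, and
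$$|u-s_1|\le s_1-\operatorname{Re}u+|u|^2/(2s_1),$$
so $s_1$ may be used instead.

With this $s$, put $x_0=(1-s-6/N)y$ and $R_0=(1-\mu^2)s+2/N$. The ball $B(x_0,R_0)$ lies in $K$, at distance at least $1/N$ from $\partial K$ and within $CR_0$ of $y$. By Lemma 5, $|h|\le C(NR_0)^{d+1}Q$ on this ball.

Expand $h(x_0+\cdot)=\sum_kh_k$ in homogeneous harmonic polynomials. Then
$$|h_k(y)|R_0^k\le C(k+1)^d\sup_{B(x_0,R_0)}|h|,\qquad F(u+6/N)=\sum_kh_k(y)(s-u)^k .$$
Since $|s-u|\le R_0-1/N$ and $NR_0\le2+N^2|u|^2$, we obtain
$$|F(u+6/N)|\le CQ\,(1+N|u|)^{4d+4},\qquad u\in\Sigma.\tag{5.2}$$

This settles the range $0\le u\le C/N$. For negative $u$, let $T(u)=N^{-1}\sum_{k<N}(1-u)^k$. We have $|T(u)|\le C/(1+N|u|)$ on $\Sigma$, because $|1-u|\le1$ there. Also $T(u)\ge1$ for $u\le0$.

By (5.2), the polynomial $F(u+6/N)\,T(u)^{4d+4}$ is bounded by $CQ$ on $\Sigma$. Its degree is at most $CN$. The Bernstein–Walsh inequality gives
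$$|F(u+6/N)|\le CQ\,e^{CNG(u)},\qquad u<0,$$
where $G$ is the Green function of $\mathbb C\setminus\Sigma$ with pole at infinity.

The image of $\Sigma\setminus\{0\}$ under $u\mapsto1/u$ is $\bigcup_{\lambda\ge1}\lambda D_0$, where $D_0$ is a disc that contains $4$. This disc is seen from the origin under the half-angle $\beta_0=\arcsin(1-\mu^2)=\pi/2-O(\mu)$. The image therefore contains the sector $4+\{|\arg v|\le\beta_0\}$. Comparison with the Green function of the complement of this sector gives, for $-C/N\le u<0$,
$$G(u)\le C|u|^{\pi/(2\pi-2\beta_0)}\le CN^{-1+C\mu}\le C/N.$$
Hence $|F(u+6/N)|\le CQ$ in this range too. ∎
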